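# Speed limits and an optimal discontinuous Hamilton Monte Carlo for the particle number of interacting systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discontinuous Hamilton Monte Carlo (DHMC) of Li, Luo and Luo attaches a momentum to the particle number $N$ of a grand canonical ensemble. In mean-field models, such a momentum reduces the number of steps needed to decorrelate $N$ from $\operatorname{Var}N$ to its square root. We determine when this happens for short-range interactions, for a class of non-reversible samplers with arbitrary auxiliary variables. If single particles are inserted and deleted at uniformly proposed locations, then order $\operatorname{Var}N$ steps are necessary, for every nonzero stable finite-range potential and in every phase. For locally informed proposals on a lattice the same holds, unless the centered particle number is an eigenfunction of the underlying reversible dynamics. In particular, the known acceleration of the critical Curie–Weiss model is lost in every dimension $d\ge2$. We then allow moves that rearrange a ball of radius $R$. In a spatially mixing gas of volume $V$, the optimal number of steps is of order $\sqrt V+VI_R$, where $I_R$ measures the influence of the exterior of the ball on the density at its center. A DHMC attains this order, and it is ballistic once $R$ is a large enough multiple of $\log V$.

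## 1 Introduction

A sampler for the grand canonical ensemble has to change the number $N$ of particles. When a reversible chain inserts or deletes one particle per step, $N$ moves no faster than a random walk and needs at least order $\operatorname{Var}N$ steps to decorrelate. In a gas of volume $V$ this is of order $V$. At a critical point it is larger.

The usual remedy for a random walk is momentum. Nishimura, Dunson and Lu [1] gave discrete parameters a Laplace momentum, and Li, Luo and Luo [2] extended their DHMC to the particle number. Closely related methods are lifted chains [3, 4], lifts of spin dynamics along the magnetization [5, 6, 7] and non-reversible jump algorithms [8]. The hope is that $N$ will cross its typical range ballistically, in about $\sqrt{\operatorname{Var}N}$ steps.

For the critical Curie–Weiss model this hope is realized: lifting reduces the time scale from $V^{3/2}$ to $V^{3/4}$ steps [5, 9]. Ballistic scaling limits for Hamiltonian dynamics on discrete spaces are obtained in [10]. Simulations on the square lattice, however, showed no comparable gain [6]. The general theory does not explain the difference. It says that lifting gains at most a square root [4, 11] and loses at most a constant factor [12]. We refer to [13] for a recent discussion of lifting in many-particle systems.

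In this paper we settle the question for samplers that draw a new location for each move. The auxiliary variables are unrestricted, and the acceptance rule may depend on the whole state.

(a) With single-particle moves at uniform locations, $\mathbb E(N_T-N_0)^2\le CT$ for every interacting system (Theorem 4.1). No mixing assumption is needed. Arbitrary moves at fixed $N$, such as the Hamiltonian flow of [2], are allowed free of charge.

(b) With locally informed locations on a lattice, ballistic sampling is possible if and only if $N-\mathbb EN$ is an eigenfunction of the reversible dynamics being lifted (Theorem 4.2). For the critical Ising model in dimension $d\ge5$, the samplers in (a) and (b) need at least order $V^{3/2}$ steps (Corollary 4.1).

(c) With moves of range $R$ in a mixing gas, the best possible number of steps is of order $\sqrt V+VI_R$, and a DHMC attains it (Theorem 5.1). Thus the particle number of a dilute hard-sphere gas can be decorrelated by touching only $O(\sqrt V\log^dV)$ particles.

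The main tool is a decomposition into a forward and a backward martingale. For reversible processes this is due to Lyons and Zheng [14]. Our chains are not reversible, and we apply the idea to the random location of each move. In (b) we also construct an almost conserved quantity and use it as in Mazur's inequality [15]. In (c), relaxing the surroundings of a jump is in the spirit of [16], and the benefit of a persistent acceptance variable was observed by Neal [17].

Section 2 reviews the ensemble and the DHMC. Section 3 sets up the class of samplers and proves two martingale estimates. Section 4 treats single-particle moves and Section 5 treats moves of range $R$. The equilibrium estimates are proved in the appendices.

## 2 A Brief Review of the Ensemble and the DHMC

### 2.1 The grand canonical ensemble

Let $\Omega$ be $(\mathbb R/L\mathbb Z)^d$ with Lebesgue measure or $(\mathbb Z/L\mathbb Z)^d$ with counting measure, and put $V=L^d$. A configuration is a finite set $\eta\subset\Omega$, and $N=|\eta|$.

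The inverse temperature is absorbed into an even measurable pair potential $\phi$ with values in $(-\infty,\infty]$. We assume that $\phi(x)=0$ for $|x|>r_0$, where $r_0\ge1$ is an integer, and that $\phi$ is stable:
$$U(\eta)=\sum_{\{x,y\}\subset\eta}\phi(x-y)\ge-b|\eta| .$$
We call $\phi$ *interacting* if $\{x\ne0:\phi(x)\ne0\}$ has positive measure. Examples are hard spheres, the truncated Lennard-Jones potential and the Ising lattice gas.

The ensemble $\pi$ with activity $z>0$ gives weight $z^Ne^{-U}/N!$ to $N$-tuples of distinct points. With $r(x,\eta)=z\exp(-\sum_{y\in\eta}\phi(x-y))$, the definition gives the Georgii–Nguyen–Zessin identity
$$\mathbb E\sum_{x\in\eta}f(x,\eta\setminus x)=\mathbb E\int_{\Omega\setminus\eta}f(x,\eta)\,r(x,\eta)\,dx. \tag{2.1}$$

Throughout, $L$ is large. The constants $c,C>0$ may depend on the model, but not on $L$, $R$, $T$ or the sampler.

For a stationary chain with particle numbers $N_k$, we define the decorrelation time
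$$\tau_\delta=\min\Big\{T:\ \operatorname{Var}\Big(\frac1T\sum_{k<T}N_k\Big)\le\delta\operatorname{Var}N\Big\},\qquad 0<\delta\le\tfrac12 .$$
Since $\operatorname{Cov}(N_0,N_k)=\operatorname{Var}N-\frac12\mathbb E(N_k-N_0)^2$,
$$\mathbb E(N_k-N_0)^2<\operatorname{Var}N\ \text{ for all }k<T\quad\Longrightarrow\quad\tau_\delta\ge\tau_{1/2}>T. \tag{2.2}$$

### 2.2 The DHMC step

An upward proposal starts at $\eta^-$, picks a location $x$ and suggests $\eta^+$. A downward proposal starts at $\eta^+$, picks $x$ and suggests $\eta^-$. Either may also suggest staying, in which case there is no location.

Let $M_+$ and $M_-$ be the laws of $(\eta^-,x,\eta^+)$ for the upward and downward proposals started from $\pi$, and set
$$\xi=\log\frac{dM_-}{dM_+}.$$
The momentum $p$ has density $\frac12e^{-|p|}$.

**Algorithm 1** (one DHMC step with refreshment probability $\varepsilon$).

1. With probability $\varepsilon$, redraw $p$. Put $s=\operatorname{sign}p$.
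2. Draw a proposal in direction $s$ and put $w=\max(0,-s\xi)$.
3. If $|p|>w$, accept the proposal and set $p'=p+\xi$.
4. Otherwise keep $\eta$ and set $p'=-sE$, where $E$ is a standard exponential variable conditioned on $E\le w$.

In [2], a particle is inserted at a uniform point or a uniform particle is deleted. Then
$$-\xi=\log\frac{|\eta^+|}{V\,r(x,\eta^-)}$$
is the free energy barrier of that paper, in units of the temperature. There a rejection sets $p'=-p$, and the particles follow the Hamiltonian flow between jumps. The randomized reflection in line 4 is a modification that we need in Lemma 3.2.

**Lemma 2.1.** *Let $\eta\sim\pi$ and the Laplace variable $p$ be independent, and let $(\eta',p')$ be the result of lines 2–4, with either reflection rule. Then $(\eta',-p',x)$ has the same law as $(\eta,p,x)$.*

*Proof.* The joint law of the triple and $p$ is
$$\tfrac12\big(e^{-p}\mathbf 1_{p>0}\,M_++e^{p}\mathbf 1_{p<0}\,M_-\big)\,dp .$$
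On acceptance, $p\mapsto-p'=-p-\xi$ is an involution that exchanges the two signs. It preserves this law because $e^{-p-\xi}M_-=e^{-p}M_+$.

On rejection, $-p'$ has the sign of $p$, and its modulus is either unchanged or redrawn from its conditional law.

Finally, $\eta$ equals $\eta^-$ if $p>0$ and $\eta^+$ if $p<0$, and $\eta'$ is determined by $-p'$ in the same way. ∎

## 3 A General Framework for Non-reversible Particle Exchange

### 3.1 Exchange samplers

Fix probability kernels $Q_0(\eta,dx)$ on $\Omega\setminus\eta$ and $Q_1(\eta,dx)$ on $\eta$. We speak of *uniform locations* if both are uniform. Let $B_R(x)$ be the closed ball of radius $R\ge0$ around $x$.

**Definition 3.1.** An *exchange sampler of range $R$* is a stationary Markov chain
$$y_k\to(y_k,x_k)\to(y_k',x_k)\to y_k'\to y_{k+1},$$
with $y_k=(\eta_k,\sigma_k,p_k)$ and $y_k'=(\eta_k',\sigma_k',p_k')$. The flags $\sigma_k,\sigma'_k$ lie in $\{0,1,*\}$, and $p_k,p_k'$ lie in an arbitrary measurable space. We require the following.

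- **(E1)** Both $\eta_k$ and $\eta_k'$ have law $\pi$, and $|\eta_{k+1}|=|\eta_k'|$.
- **(E2)** We have $\sigma_k=*$ if and only if $\sigma_k'=*$. In that case there is no location and $\eta_k'=\eta_k$. Otherwise $\eta_k$ and $\eta_k'$ agree outside $B_R(x_k)$.
- **(E3)** If there is a location, its law given $y_k$ is $Q_{\sigma_k}(\eta_k,\cdot)$, and its law given $y_k'$ is $Q_{\sigma_k'}(\eta_k',\cdot)$.

Condition (E3) says that the chain and its time reversal choose locations by the same kernels. Here are the main examples.

(a) Suppose the upward and downward proposals of Algorithm 1 use $Q_0$ and $Q_1$. By Lemma 2.1, (E3) holds with $\sigma=\mathbf 1_{p<0}$ and $\sigma'=\mathbf 1_{p'>0}$. Redrawing $|p|$ at every step gives the lifted Metropolis algorithm, and redrawing $p$ gives the usual one.

(b) The time-continuous grand canonical DHMC of [2], observed when its index hits an integer, is an exchange sampler of range $0$. The index has constant speed, so the configuration at these times has law $\pi$. The particle momenta and the refreshment clock belong to $p_k$, and the Hamiltonian flow belongs to the transition $y_k'\to y_{k+1}$.

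(c) The lifts in [5, 7] multiply reversible spin-flip rates by a factor that depends on a direction variable and on the sign of the flip. They are exchange samplers for the kernels of Section 4.2. One first decides whether to insert, delete or stay, and then draws the location. Detailed balance of the original rates gives the second half of (E3).

**Remark 3.1.** Event-chain, worm and systematic-scan algorithms carry the location from one step to the next. They are not covered by our lower bounds.

### 3.2 Two martingale estimates

Let $G(\sigma,x,\eta)$ be a function, taken to be zero when $\sigma=*$. Write
$$\bar G_\sigma(\eta)=\int G(\sigma,x,\eta)\,Q_\sigma(\eta,dx),$$
$$\|G\|^2=\sum_{\sigma=0,1}\mathbb E\int G^2\,dQ_\sigma,\qquad \|\bar G\|^2=\sum_{\sigma=0,1}\mathbb E\,\bar G_\sigma^2 .$$
An average over an empty set is read as zero.

**Lemma 3.1.** *For every exchange sampler,*
$$\Big\|\sum_{k<T}\big[G(\sigma_k',x_k,\eta_k')-G(\sigma_k,x_k,\eta_k)\big]\Big\|_2\le2\sqrt T\,\|G\|+2T\,\|\bar G\|.$$

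*Proof.* By (E3) and the Markov property, $G(\sigma_k,x_k,\eta_k)-\bar G_{\sigma_k}(\eta_k)$ has mean zero given $y_k$ and everything before it. These variables are therefore orthogonal, and each has norm at most $\|G\|$.

Likewise, $G(\sigma_k',x_k,\eta_k')-\bar G_{\sigma_k'}(\eta_k')$ has mean zero given $y_k'$ and everything after it, so these variables are orthogonal too. Each of the remaining $2T$ terms has norm at most $\|\bar G\|$. ∎

The next lemma yields our upper bounds. Let $\mathbb E_\pm$ denote the expectation over a proposal in direction $\pm$ from a given $\eta$. Put
$$\psi(w)=w-2+(2+w)e^{-w},\qquad \Psi_s(\xi)=\xi+s\,\psi\big(\max(0,-s\xi)\big).$$
Since $\psi'(w)=1-(1+w)e^{-w}$, we have
$$\Psi_s(0)=0,\qquad 0\le1-\Psi_s'(\xi)\le\min(1,\xi^2). \tag{3.1}$$

**Lemma 3.2.** *Run Algorithm 1 in equilibrium with $0<\varepsilon<1$. Suppose that, in $L^2(\pi)$,*
$$\|\mathbb E_+\xi^2+\mathbb E_-\xi^2\|_2+\|\mathbb E_+\xi-\mathbb E_-\xi\|_2\le K\varepsilon. \tag{3.2}$$
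*Then $m(\eta)=\frac12\big(\mathbb E_+\Psi_+(\xi)+\mathbb E_-\Psi_-(\xi)\big)$ has mean zero, and*
$$\Big\|\sum_{k<T}m(\eta_k)\Big\|_2\le C_K\big(1+\sqrt{\varepsilon T}\big).$$

*Proof.* Let $\theta_k$ indicate a refreshment in step $k$. Let $p_k$ be the momentum after line 1 and $p_k'$ the momentum at the end of the step. Call a sequence *small* if its partial sums satisfy the asserted bound. Forward or backward martingale differences with variance $O(\varepsilon)$ are small.

**Step 1:** We have
$$p_k'-p_k=(p_k'-p_{k-1}')-\theta_kp_k+\theta_kp_{k-1}'.$$
The first term telescopes. The second is a forward martingale difference of variance $2\varepsilon$. The third is a backward one of the same variance, because a discarded momentum is independent of the future. So $p_k'-p_k$ is small, and it has mean zero.

**Step 2:** Let $\bar e(w)$ be the mean of $E$ in line 4. Then
$$(1-e^{-w})(w-2\bar e(w))=\psi(w),\qquad |w-2\bar e(w)|\le\min(w,w^2).$$
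If $J$ indicates a rejection, then
$$p'-p=\zeta-sJ\big(|p'|-\bar e(w)\big)-sJ\big(|p|-\bar e(w)\big),\qquad \zeta=\xi+sJ\big(w-2\bar e(w)\big).$$

Given the direction, the proposal and a rejection, $|p|$ and $|p'|$ are independent copies of $E$. The future does not depend on $|p|$. Hence the last two terms are a forward and a backward martingale difference, each of variance at most $\mathbb E\xi^2\le K\varepsilon$.

Also, $\zeta-\mathbb E[\zeta\mid\eta,p]$ is a forward martingale difference of variance at most $4K\varepsilon$. So $\mathbb E[\zeta\mid\eta,p]$, evaluated along the chain, is small and has mean zero.

**Step 3:** Averaging over $p$ gives $\mathbb E[\zeta\mid\eta]=m(\eta)$. Put $u(\eta,p)=\mathbb E[\zeta\mid\eta,p]-m(\eta)$. This function has mean zero in $p$ for every $\eta$, and $\|u\|_2\le2K\varepsilon$ by (3.2). Write
$$\varepsilon\,u(\eta_k,p_k)=\theta_k\,u(\eta_k,p_k)-(\theta_k-\varepsilon)\,u(\eta_k,p_k).$$

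The first term is a forward martingale difference. The second is a backward one, because in equilibrium $\theta_k$ is independent of $(\eta_k,p_k)$ and of the future. Both have variance at most $\varepsilon\|u\|_2^2$. Thus
$$\Big\|\sum_{k<T}u(\eta_k,p_k)\Big\|_2\le2\|u\|_2\sqrt{T/\varepsilon}\le4K\sqrt{\varepsilon T}.$$
Together with Step 2, this proves the lemma. ∎

## 4 The Speed Limit for Single-particle Moves

In this section $R=0$. The flags are then the occupation numbers of $x_k$ before and after the move, so $N_{k+1}-N_k=\sigma_k'-\sigma_k$ whenever there is a location.

### 4.1 Uniform locations

In an interacting system, the surroundings of a typical particle differ from those of a typical point. We detect the difference with two statistics.

If $\phi$ is interacting, choose $\delta_0>0$ and a set $D\subset\{0<|x|\le r_0\}$ of positive measure such that either $e^{-\phi}\le1-\delta_0$ on all of $D$, or $e^{-\phi}\ge1+\delta_0$ on all of $D$. Define two indicators:

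- $f^1(x,\eta)=1$ if $\eta\setminus x$ has no point in $B_{r_0}(x)$;
- $f^2(x,\eta)=1$ if $\eta\setminus x$ has exactly one point in $B_{r_0}(x)$, and that point lies in $x+D$.

Let $f=(f^1,f^2)$ and $g(\eta)=\bar f_1(\eta)-\bar f_0(\eta)\in\mathbb R^2$.

**Lemma 4.1.** *We have $cV\le\operatorname{Var}N\le CV^2$. With probability at least $1-e^{-cV}$, both $N$ and the measure of $\Omega\setminus\eta$ are at least $cV$. If $\phi$ is interacting, then also $|g|\ge c$ with this probability.*

The proof is given in Appendix A.

**Theorem 4.1.** *Let $\phi$ be interacting and let $z>0$ be arbitrary. Every exchange sampler of range $0$ with uniform locations satisfies*
$$\mathbb E(N_T-N_0)^2\le CT\quad\text{for all }T,\qquad\qquad\tau_{1/2}\ge c\operatorname{Var}N .$$

*Proof.* Let $\mathcal G$ be the event in Lemma 4.1, and define
$$G(\sigma,x,\eta)=\mathbf 1_{\mathcal G}(\eta)\left[\sigma-\frac{g(\eta)\cdot\big(f(x,\eta)-\bar f_0(\eta)\big)}{|g(\eta)|^2}\right].$$
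This function is bounded, and $\bar G_0=\bar G_1=0$.

Suppose that $\eta_k,\eta_k'\in\mathcal G$. The move leaves $f(x_k,\cdot)$ unchanged. It can change $f(y,\cdot)$ only for $y\in B_{r_0}(x_k)$, and this ball contains a bounded number of particles that have at most one neighbor within distance $r_0$. So $\bar f_0$ and $\bar f_1$ change by $O(1/V)$.

Consequently, in every step,
$$N_{k+1}-N_k=G(\sigma_k',x_k,\eta_k')-G(\sigma_k,x_k,\eta_k)+O\big(V^{-1}+\mathbf 1_{\eta_k\notin\mathcal G}+\mathbf 1_{\eta_k'\notin\mathcal G}\big).$$
Lemma 3.1 gives $\|N_T-N_0\|_2\le C(\sqrt T+T/V)$. This proves the first claim for $T\le V^2$. For larger $T$ it follows from $\operatorname{Var}N\le CV^2$. The second claim follows from (2.2). ∎

### 4.2 Locally informed locations

One may try to remove the mismatch between points and particles by proposing locations in proportion to reversible rates [5, 12, 18]. In this subsection $\Omega$ is the lattice and $\phi$ is finite.

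Let $\gamma(x,\eta)>0$ be translation-invariant flip rates of finite range, independent of $L$ and in detailed balance with $\pi$. Metropolis and heat-bath rates are examples. Constants may now depend on $\gamma$. The *informed locations* are given by $Q_0\propto\gamma$ on the empty sites and $Q_1\propto\gamma$ on the occupied sites.

Let $\Gamma_0$ and $\Gamma_1$ be the total rates of the empty and occupied sites, and let $\mathcal L$ be the reversible generator with rates $\gamma$. Put
$$\nabla_xF=F(\eta\cup x)-F(\eta\setminus x),\qquad\mathcal L_+F=\sum_{x\notin\eta}\gamma(x,\eta)\nabla_xF,\qquad A=\Gamma_1-\Gamma_0=-\mathcal LN .$$
Detailed balance gives
$$\mathbb E[FA]=\mathbb E\,\mathcal L_+F,\qquad-\mathbb E[F\,\mathcal LH]=\mathbb E\sum_{x\notin\eta}\gamma(x,\eta)\,\nabla_xF\,\nabla_xH. \tag{4.1}$$
Note that $N-\mathbb EN$ is an eigenfunction of $\mathcal L$ exactly when the local function $\nabla_xA$ is constant. For large $L$, this condition does not depend on $L$.

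**Lemma 4.2.** *We have $\mathbb EA^4\le CV^2$. There is $\kappa_0>0$ such that, with probability at least $1-e^{-cV}$, we have $\kappa:=\mathcal L_+A/V\ge\kappa_0$ and every pattern on a box of a given fixed size occurs at least $cV$ times.*

The proof is given in Appendix B.

**Theorem 4.2.** *Consider exchange samplers of range $0$ with informed locations and $\eta_{k+1}=\eta_k'$.*

*(i) All of them satisfy $\mathbb E(N_T-N_0)^2\le C(V+T)$.*

*(ii) If $N-\mathbb EN$ is not an eigenfunction of $\mathcal L$, there is $\delta>0$ such that all of them satisfy $\tau_\delta\ge c\operatorname{Var}N$.*

*(iii) If it is an eigenfunction, one of them satisfies $\tau_\delta\le C_\delta\sqrt V$ for every $\delta$.*

*Proof.* Here $N$ may move ballistically for about $\sqrt V$ steps, but doing so drives $A$ away from zero. We subtract this transient motion from $N$ and obtain a slow variable.

**Step 1: A slow variable.** A *local average* is the spatial average of the translates of a fixed local function. Examples are $\hat N=N/V$, $\hat A=A/V$ and $\kappa$. If $a$ is a local average, so is $\mathcal L_+a$.

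For a smooth function $\Phi$ of finitely many local averages $a_i$, define
$$X\Phi=\sum_i\partial_i\Phi\;\mathcal L_+a_i,$$
which is a function of the same kind. A flip changes each $a_i$ by $O(1/V)$, so Taylor's formula gives
$$\mathcal L_+(V\Phi)=V\,X\Phi+O(1),\qquad\nabla_x(V\Phi)=O(1). \tag{4.2}$$
It also gives $\nabla_x\nabla_y(V\Phi)=O(1/V)$ when $|x-y|$ exceeds a constant.

Choose a smooth function $\vartheta$ with $\vartheta(t)=1/t$ for $t\ge\kappa_0$. Put $Y=\vartheta(\kappa)X$ and
$$S=V\Big(\hat N-\hat A\,Y\hat N+\tfrac12\hat A^2\,Y^2\hat N\Big).$$

Where $\kappa\ge\kappa_0$ we have $Y\hat A=1$, and the product rule gives $Y(S/V)=\frac12\hat A^2Y^3\hat N$. By (4.2), $\mathcal L_+S=O(1+A^2/V)$ there. Elsewhere $\mathcal L_+S=O(V)$. Also $|N-S|\le C|A|$. Lemma 4.2 therefore yields
$$\|\mathcal L_+S\|_2\le C,\qquad\|N-S\|_2\le C\sqrt V. \tag{4.3}$$

**Step 2: Proof of (i).** Take $G(0,x,\eta)=-\nabla_xS$ and $G(1,x,\eta)=0$. Checking insertions, deletions and rejections separately shows that
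$$S(\eta_k')-S(\eta_k)=G(\sigma_k',x_k,\eta_k')-G(\sigma_k,x_k,\eta_k).$$

The function $G$ is bounded, and $\bar G_0=-\mathcal L_+S/\Gamma_0$. Since $\Gamma_0\ge cV$ outside an event of probability $e^{-cV}$, (4.3) gives $\|\bar G\|\le C/V$. By Lemma 3.1,
$$\|S(\eta_T)-S(\eta_0)\|_2\le C\sqrt T\qquad\text{for }T\le V^2. \tag{4.4}$$
With (4.3) this proves (i) for $T\le V^2$. For larger $T$, (i) holds because $0\le N\le V$.

**Step 3: The variance of $S$.** Assume that $\nabla_xA$ takes two distinct values $v,v'$. Then $\max(|1-\alpha v|,|1-\alpha v'|)\ge c$ for all real $\alpha$. Moreover,
$$\nabla_xS=1-(Y\hat N)\,\nabla_xA+O(|\hat A|+V^{-1}).$$
By Lemma 4.2, with high probability each of the two values occurs at $cV$ or more empty sites. So (4.1) gives $-\mathbb E[S\,\mathcal LS]\ge cV$.

The bounds on the first and second differences of $S$ imply $\nabla_x\mathcal LS=O(1)$. Hence (4.1) also gives $\|\mathcal LS\|_2^2\le CV$. The Cauchy–Schwarz inequality yields $\operatorname{Var}S\ge cV$. Combining this with (4.3),
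$$\operatorname{Var}S\ge c\operatorname{Var}N. \tag{4.5}$$

**Step 4: Proof of (ii).** Write $N-S=A\Phi$ with $\Phi=Y\hat N-\frac12\hat AY^2\hat N$, and put $\tilde S=S-\mathbb ES$. By (4.1),
$$\operatorname{Cov}(S,N-S)=\mathbb E\,\mathcal L_+(\tilde S\Phi)=\mathbb E\Big[\Phi\,\mathcal L_+S+\tilde S\,\mathcal L_+\Phi+\sum_{x\notin\eta}\gamma\,\nabla_xS\,\nabla_x\Phi\Big].$$
Here $\Phi$ and $\mathcal L_+\Phi$ are bounded and $\nabla_x\Phi=O(1/V)$. The right side is therefore $O(1+\|\tilde S\|_2)$, and $\operatorname{Cov}(S,N)\ge\frac34\operatorname{Var}S$.

By stationarity, (4.4) and (4.5),
$$\operatorname{Cov}(S(\eta_0),N_k)\ge\tfrac34\operatorname{Var}S-C\sqrt{k\operatorname{Var}N}\ge\tfrac12\operatorname{Var}S\qquad\text{for }k\le c\operatorname{Var}N .$$
Average over $k<T$ and apply the Cauchy–Schwarz inequality. For every $T\le c\operatorname{Var}N$, the time average of $N$ has variance at least $\frac14\operatorname{Var}S$. By (4.5) this proves (ii).

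**Step 5: Proof of (iii).** Let $K_0=2V\max\gamma$. In Algorithm 1, let the upward proposal fill each empty site $x$ with probability $\gamma(x,\eta)/K_0$, and stay otherwise. Define the downward proposal in the same way on the occupied sites.

Then $\xi=0$ for a flip, and $\xi=\log\frac{K_0-\Gamma_1}{K_0-\Gamma_0}$ for a stay. It follows that
$$|\xi|\le C|\hat A|,\qquad\mathbb E_\pm\xi=-A/K_0+O(\hat A^2),\qquad m=-A/K_0+O(\hat A^2).$$
By Lemma 4.2, (3.2) holds with $\varepsilon=1/V$. Lemma 3.2 gives
$$\Big\|\frac1T\sum_{k<T}A(\eta_k)\Big\|_2\le C\Big(\frac VT+1\Big).$$
In the present case $A=\lambda(N-\mathbb EN)$ for a constant $\lambda\ne0$. Since $\operatorname{Var}N\ge cV$, the choice $T=\lceil C_\delta\sqrt V\rceil$ proves (iii). ∎

**Remark 4.1.** Case (iii) can occur with interaction. For the one-dimensional Ising model in zero field with heat-bath rates, $A=(1-\tanh2\beta)(N-V/2)$.

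### 4.3 The critical Ising model

**Corollary 4.1.** *Consider the nearest-neighbor ferromagnetic Ising model on the torus at its critical point, with $d\ge2$, and let $N$ count the plus spins. Every sampler in Theorem 4.1 or 4.2 satisfies $\tau_{1/2}\ge c\operatorname{Var}N$. In particular,*
$$\tau_{1/2}\ge cV^{15/8}\quad(d=2),\qquad\qquad\tau_{1/2}\ge cV^{3/2}\quad(d\ge5).$$

*Proof.* The susceptibility is infinite at the critical point, so Griffiths' inequality gives $\operatorname{Var}N/V\to\infty$. The first claim follows from Theorem 4.1, Theorem 4.2(i) and (2.2).

For $d=2$, the critical two-point function is at least $cL^{-1/4}$ in the bulk of a free box of side $L$ [19]. For $d\ge5$, the two-point function on the torus is at least $cV^{-1/2}$ at $\beta=\beta_c-CV^{-1/2}$ [20]. Griffiths' inequality transfers both bounds to the torus at $\beta_c$. Summing over pairs of sites gives the stated powers. ∎

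## 5 An Optimal DHMC for the Grand Canonical Ensemble

We now return to the continuum and to uniform locations, and let a move rearrange a whole ball. We make the following assumption.

**(M)** The function $r$ is bounded uniformly in $L$. Moreover, for $a\ge1$, $t\ge0$ and $a+t\le L/3$, conditioning on $\eta\setminus B_{a+t}(x)$ changes the law of $\eta\cap B_a(x)$ by at most $Ca^de^{-ct}$ in total variation.

For $\phi\ge0$ we have $r\le z$, and the second condition follows from strong spatial mixing. This holds for all $z$ below the positive threshold $\lambda_{\rm spec}$ of [21, Theorem 1.7]. Hard spheres are included.

Let $\rho=\mathbb EN/V$, and define
$$\rho_x=\mathbb E\big[r(x,\eta)\,\big|\,\eta\setminus B_R(x)\big],\qquad h_x=\frac{\rho_x}{\rho}-1,\qquad I_R=\mathbb E\,h_x^2 .$$
By (2.1), $\rho_x$ is the density at the center of the ball given the exterior. Its relative variance is $I_R$.

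### 5.1 The window DHMC

Let $\omega=\eta\setminus B_R(x)$, and let $\pi_x(\cdot\mid\omega)$ be the conditional law of the configuration in the ball. The *window DHMC* is Algorithm 1 with $\varepsilon=I_R+R^d/V$ and the following proposals.

- **Upward.** Choose a uniform point $x$. Redraw the configuration in the ball from $\pi_x(\cdot\mid\omega)$ weighted by $r(x,\cdot)/\rho_x$, and add a particle at $x$. Call the resulting law $\pi_x^+(\cdot\mid\omega)$.
- **Downward.** Choose a uniform particle $x$. Redraw the configuration in the ball from $\pi_x(\cdot\mid\omega)$.

Write $\upsilon^\pm=\eta^\pm\cap B_R(x)$. By (2.1), $M_+$ and $M_-$ have densities $1/V$ and $\rho_x/|\eta^+|$ with respect to
$$dx\;\pi(d\omega)\,\pi_x(d\upsilon^-\mid\omega)\,\pi_x^+(d\upsilon^+\mid\omega).$$
Hence
$$\xi=\log(1+h_x)-\log\frac{|\eta^+|}{\rho V}. \tag{5.1}$$
Apart from the first term, this is the ratio for an ideal gas of density $\rho$.

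From the empty configuration, the downward proposal stays and the upward proposal stays with probability $\frac12$. Then $\xi=\log2$ for a stay, and (5.1) increases by $\log2$ when $\eta^-=\emptyset$.

### 5.2 Optimality

Let $W_x=|\eta\cap B_R(x)|$. For a translation-covariant function $F(x,\eta)$, put
$$\langle F\rangle_0=\mathbb EF(0,\eta),\qquad\langle F\rangle_1=\frac1{\rho V}\,\mathbb E\sum_{x\in\eta}F(x,\eta),$$
and let $\chi_R=\langle W\rangle_1-\langle W\rangle_0$. By (2.1),
$$\langle h\rangle_0=0,\qquad\langle h\rangle_1=\mathbb E\,h_0(1+h_0)=I_R. \tag{5.2}$$

**Lemma 5.1.** *Assume (M) and $C\le R\le\log^2V$. Then*
$$|h_x|\le Ce^{-cR},\qquad|\chi_R|\le C,\qquad\mathbb E(N-\rho V)^4\le CV^2 .$$
*Let either $F=W$ and $b_F=R^d$, or $F=\Theta(h)$ with $|\Theta(t)|\le C|t|$ and $b_F=\sqrt{I_R}$. Then, for $\sigma=0,1$,*
$$\|F\|\le Cb_F+e^{-cV},\qquad\|\bar F_\sigma-\langle F\rangle_\sigma\|_2\le Cb_F\sqrt{R^d/V}+e^{-cV}.$$

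The proof is given in Appendix C.

**Theorem 5.1.** *Assume (M). For every $\delta\in(0,\frac12]$ there are $R_\delta$ and $C_\delta$ such that the following holds for $R_\delta\le R\le\log^2V$. Every exchange sampler of range $R$ with uniform locations satisfies*
$$\tau_\delta\ge c\,\big(\sqrt V+VI_R\big),$$
*and the window DHMC satisfies*
$$\tau_\delta\le C_\delta\big(\sqrt V+VI_R\big).$$

*Proof.* **Step 1: The ballistic lower bound.** Take $G=W_x-\langle W\rangle_0$ for both flags. Its change in a move equals the change of $N$. Lemma 5.1 gives $\|G\|\le CR^d$ and $\|\bar G\|\le C$. By Lemma 3.1,
$$\|N_T-N_0\|_2\le C(R^d\sqrt T+T).$$
Since $\operatorname{Var}N\ge cV$, (2.2) gives $\tau_\delta\ge c\sqrt V$.

**Step 2: The diffusive lower bound.** By Step 1 we may assume $I_R\ge V^{-1/2}$. Take
$$G=W_x-\langle W\rangle_0-\frac{\chi_R}{I_R}\,h_x .$$
A move does not change $h_x$, so the change of $G$ is again that of $N$. By (5.2), $\langle G\rangle_0=\langle G\rangle_1=0$.

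Lemma 5.1 gives $R^{2d}I_R\le C$, and hence $\|G\|^2\le C/I_R$ and $\|\bar G\|^2\le CR^d/(VI_R)$. By Lemma 3.1,
$$\|N_T-N_0\|_2\le C\sqrt{\frac T{I_R}}\Big(1+\sqrt{\frac{TR^d}V}\Big)\le C\sqrt{\frac T{I_R}}\qquad\text{for }T\le VI_R .$$
Now (2.2) gives $\tau_\delta\ge cVI_R$.

**Step 3: The hypothesis of Lemma 3.2.** Take $R_\delta$ so large that $|h_x|\le\frac12$ and $\varepsilon<1$. Put
$$\ell=\log(1+h_x),\qquad\nu=\frac{N-\rho V}{\rho V}.$$

The difference $|\eta^+|-N$ is zero for a downward proposal. For an upward proposal it is a difference of two window counts. These are $O(R^d)$ in every $L^q$ with $q<\infty$, because $r$ and $r/\rho_x$ are bounded.

By Lemma 4.1 and these moment bounds, the event $\min(|\eta^-|,|\eta^+|)<cV$ has probability smaller than any power of $1/V$. Every moment of $\xi$ is bounded by a power of $\log V$, so this event is negligible. Off this event, Taylor's formula in (5.1) and $\|\nu\|_4\le CV^{-1/2}$ give, in both directions,
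$$\|\xi-\ell+\nu\|_2\le CR^d/V,\qquad\|\xi-\ell\|_4\le CV^{-1/2}. \tag{5.3}$$

By (5.2), $\langle\ell\rangle_\sigma$ and $\langle\ell^2\rangle_\sigma$ are $O(I_R)$. Since $\sqrt{I_RR^d/V}\le\varepsilon$, Lemma 5.1 shows that $\mathbb E_\pm\ell$ and $\mathbb E_\pm\ell^2$ are $O(\varepsilon)$ in $L^2(\pi)$. The term $\nu$ cancels in $\mathbb E_+\xi-\mathbb E_-\xi$. So (5.3) proves (3.2) with a constant $K$.

**Step 4: The mean force.** By (3.1),
$$\Psi_s(\ell-\nu)=\Psi_s(\ell)-\nu+O\big(|\nu|\ell^2+\nu^2\big).$$
By Lemma 5.1, $\mathbb E_\pm\Psi_\pm(\ell)$ differs from a constant by $O(\sqrt{I_RR^d/V}+e^{-cV})$ in $L^2(\pi)$. Since $\Psi_s$ is $1$-Lipschitz, (5.3) gives a constant $m_0$ with
$$\|m+\nu-m_0\|_2\le C\big(e^{-cR}V^{-1/2}+R^d/V\big).$$
Both $m$ and $\nu$ have mean zero, so the same bound holds with $m_0=0$.

Lemma 3.2 now yields
$$\Big\|\frac1T\sum_{k<T}N_k-\rho V\Big\|_2\le C\Big(\frac VT+V\sqrt{\frac\varepsilon T}+e^{-cR}\sqrt V+R^d\Big).$$
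Choose $R_\delta$ large, and then $T=\lceil C_\delta(\sqrt V+VI_R)\rceil$ with $C_\delta$ large. Since $V\varepsilon=VI_R+R^d$ and $\operatorname{Var}N\ge cV$, the right side is at most $\sqrt{\delta\operatorname{Var}N}$. ∎

**Corollary 5.1.** *Let $\phi\ge0$ be interacting, and assume (M).*

*(i) With $R=C\log V$, the window DHMC has $\tau_\delta\le C_\delta\sqrt V$ for every $\delta$.*

*(ii) If $z$ lies outside a countable set, then for each fixed $R$ every exchange sampler of range $R$ with uniform locations has $\tau_{1/2}\ge c_RV$.*

*Proof.* Part (i) follows from $I_R\le Ce^{-cR}$. For (ii), enlarging $R$ enlarges the class of samplers. It therefore suffices to bound $I_R$ from below, uniformly in $L$, for large integers $R$.

The function $\rho_0$ depends only on the configuration in the shell $\Sigma=B_{R+r_0}(0)\setminus B_R(0)$. Since $\pi$ is dominated by a Poisson process, any fixed region is empty with probability at least a constant. By (2.1), the law of $\eta\cap\Sigma$ thus has an atom at least $c_R$ at $\emptyset$ and a density at least $c_R$ on singletons. Hence
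$$I_R\ge c_R\,\Delta(z)^2,\qquad \Delta(z)=\int_\Sigma\big(\rho_0(\{y\})-\rho_0(\emptyset)\big)\,dy .$$

The function $\Delta$ does not depend on $L$, and it is real analytic on $[0,\infty)$. Its Mayer expansion at $z=0$ is
$$\Delta(z)=\sum_{k\ge0}\frac{z^{k+1}}{k!}\int_\Sigma\int_{B_R(0)^k}\mathcal U(x_0,\dots,x_k)\Big(\prod_{i=0}^ke^{-\phi(x_i-y)}-1\Big)dx_1\cdots dx_k\,dy .$$
Here $x_0=0$, and $\mathcal U$ is the sum over connected graphs of the products of the edge weights $e^{-\phi}-1$.

Join two points when their interaction is nonzero. Let $k$ be the least number of intermediate points that connect $0$ to $y$ on a set of positive measure. It is finite, because a random walk with steps in $\{\phi>0\}$ leaves the ball.

All coefficients of lower order vanish. At order $k$, minimality forces almost every contributing graph to be a path from $0$ to $y$. So the integrand has the fixed sign $(-1)^{k+1}$, and this coefficient is nonzero. Thus $\Delta$ has only countably many zeros. Taking the union over $R$ completes the proof. ∎

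**Remark 5.1.** The time $\tau_\delta$ counts moves, and it concerns the particle number rather than the whole configuration. A move of the window DHMC also requires a conditional sample in the ball and the value of $\rho_x$. We have not bounded the arithmetic cost of these two operations.

## A Proof of Lemma 4.1

In the appendices, *cells* are single sites on the lattice. In the continuum they are the cubes of a regular partition of $\Omega$ with side between $1$ and $2$.

**Step 1:** The partition function is at least $1$, so stability gives $\mathbb Ee^N\le\exp(ze^{b+1}V)$. Hence $\operatorname{Var}N\le CV^2$, and $N\le C_0V$ with probability at least $1-e^{-V}$.

Place at least $cV$ cubes of side $10r_0$ at mutual distances greater than $2r_0$, and condition on the configuration outside them. The cubes become independent. If the exterior has at most $C_0V$ particles, then at least half of the cubes have a bounded number of exterior particles within distance $r_0$.

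Stability implies $\phi\ge-2b$, so each such cube has a bounded partition function. It is therefore empty with probability at least $c$. Also with probability at least $c$, it contains exactly one particle, which lies within distance $r_0$ of its center. The conditional variance of $N$ is thus at least $cV$, which gives $\operatorname{Var}N\ge cV$.

In the second case the cube contributes at least $c$ to each of
$$F_j=\int_{\Omega\setminus\eta}f^j(x,\eta)\,dx,\qquad j=1,2,$$
where $j=2$ is used only if $\phi$ is interacting. By Hoeffding's inequality, $N$, $F_1$ and $F_2$ are all at least $cV$ with probability $1-e^{-cV}$. The measure $V_0$ of $\Omega\setminus\eta$ is at least $F_1$.

**Step 2:** Let $P_j=\sum_{x\in\eta}f^j(x,\eta)$. Split $P_j-\int_{\Omega\setminus\eta}f^jr\,dx$ into the contributions of the cells. Each contribution is bounded, and it depends only on the $r_0$-neighborhood of its cell. By (2.1), it has mean zero given the configuration outside the cell.

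Color the cells with a bounded number of colors so that cells of one color are more than $r_0$ apart. The contributions of one color are then martingale differences. Fix $t>0$. By Azuma's inequality, with probability $1-Ce^{-ct^2V}$,
$$|P_j-z\alpha_jF_j|\le tV,\qquad j=1,2.$$
Here $z\alpha_j$ is the average of $r$ over the points of $\Omega\setminus\eta$ where $f^j=1$. Thus $\alpha_1=1$ and $|\alpha_2-1|\ge\delta_0$.

On this event and that of Step 1,
$$g^j=\frac{P_j}N-\frac{F_j}{V_0}=\frac{F_j}N\Big(z\alpha_j-\frac N{V_0}\Big)+O(t).$$
We have $F_j/N\ge c$, and at least one of the two brackets has modulus at least $z\delta_0/2$. A small fixed $t$ gives $|g|\ge c$. ∎

## B Proof of Lemma 4.2

Write $A=\sum_x(2\mathbf 1_{x\in\eta}-1)\gamma(x,\eta)$. By detailed balance, each term has mean zero given the other sites. The coloring argument of Appendix A gives $\mathbb EA^4\le CV^2$.

Since $\phi$ is finite, every pattern on a fixed box has conditional probability at least $c$, whatever the exterior. Conditioning outside separated boxes and using Hoeffding's inequality proves the claim about patterns.

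It remains to bound
$$V\kappa=\sum_xk_x,\qquad k_x=\mathbf 1_{x\notin\eta}\,\gamma(x,\eta)\,\nabla_xA .$$
Let $\Lambda$ be a cube of side $l$ with any exterior configuration, and let $A_\Lambda$ be the part of the sum defining $A$ over $x\in\Lambda$. Then $A_\Lambda$ has conditional mean zero, and $\nabla_xA_\Lambda=\nabla_xA$ away from the boundary. The conditional version of (4.1) gives
$$\mathbb E_\Lambda\sum_{x\in\Lambda}k_x=\operatorname{Var}_\Lambda A_\Lambda+O(l^{d-1}). \tag{B.1}$$

The function $A$ is negative on the empty configuration and positive on the full one. So $\nabla_xA$ is not identically zero, and $\mathbb E_\Lambda(\nabla_xA)^2\ge c$ at interior sites.

Choose $cl^d$ well-separated interior sites and condition on all other sites. The chosen occupation numbers are independent, with variances at least $c$. The function $A_\Lambda$ is affine in them, with coefficients $\nabla_xA$. Hence $\operatorname{Var}_\Lambda A_\Lambda\ge c_1l^d$, with $c_1>0$ independent of $l$ and of the exterior.

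Now fill the torus with such cubes, separated by corridors whose fixed width exceeds the ranges of $\phi$ and $k_x$. The uncovered fraction is $O(1/l+l/L)$. Given the uncovered sites, the sums $\sum_{x\in\Lambda}k_x$ are independent and bounded.

Fix $l$ large. By (B.1), the conditional mean of $\kappa$ is at least $c_1/2$, and the uncovered sites contribute at most $c_1/16$ to $\kappa$ in absolute value. Hoeffding's inequality gives $\kappa\ge c_1/4$ with probability $1-e^{-cV}$. ∎

## C Proof of Lemma 5.1

Since $r$ is bounded, (2.1) bounds the $q$-th factorial moment of the number of particles in a set $\Lambda$ by $(C|\Lambda|)^q$. The same bound holds given the exterior of $\Lambda$.

Ibragimov's inequality [22] states that the maximal correlation of two $\sigma$-fields is at most twice the square root of their uniform mixing coefficient. So (M) implies
$$|\operatorname{Corr}(H,H')|\le Ca^{d/2}e^{-ct} \tag{C.1}$$
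whenever $H$ depends on $\eta\cap B_a(x)$ and $H'$ depends on $\eta\setminus B_{a+t}(x)$. For $a\le C\log^2V$, the restriction $a+t\le L/3$ can be dropped by decreasing $c$.

**Step 1:** The function $r(x,\cdot)$ is bounded and local, with mean $\rho\ge c$. Hence (M) gives $|h_x|\le Ce^{-cR}$.

By (2.1), $\chi_R=1+\operatorname{Cov}(r(0,\eta),W_0)/\rho$. Splitting $W_0$ over the cells and applying (C.1) gives $|\chi_R|\le C$.

Expand $\mathbb E(N-\rho V)^4$ in centered cell counts. For a quadruple of cells, let $t$ be the largest distance from one of its members to the set formed by the other three. By (C.1), the corresponding term is $O(e^{-ct})$. The number of quadruples with this distance at most $t$ is $O(V^2(1+t)^{2d})$. Summing over $t$ gives $O(V^2)$.

**Step 2:** Put $F'=F-\langle F\rangle_1$, and for a cell $\Lambda$ let $Z_\Lambda=\sum_{x\in\eta\cap\Lambda}F'(x,\eta)$. By the Cauchy–Schwarz inequality and (2.1),
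$$\mathbb EZ_\Lambda^2\le C\int_\Lambda\mathbb E\big[(1+|\eta\cap\Lambda|)\,F'(x,\eta\cup x)^2\big]dx\le Cb_F^2 .$$
For $F=W$, the last inequality follows from the moment bounds. For $F=\Theta(h)$, it follows by conditioning on the exterior of $B_R(x)\supset\Lambda$.

Each $Z_\Lambda$ depends only on a ball of radius $CR$, and $\sum_\Lambda Z_\Lambda$ has mean zero. By (C.1),
$$\mathbb E\Big(\sum_\Lambda Z_\Lambda\Big)^2\le CVR^db_F^2 .$$
On $\{N\ge cV\}$ we divide by $N$ and obtain the bound for $\bar F_1-\langle F\rangle_1$. On the complement $|F|\le CV$, and Lemma 4.1 bounds the contribution by $e^{-cV}$.

For $\sigma=0$ the same argument applies to $Z_\Lambda=\int_\Lambda(F-\langle F\rangle_0)\,dx$, with division by $V$.

Finally, splitting again according to whether $N\ge cV$,
$$\|F\|^2\le\langle F^2\rangle_0+C\langle F^2\rangle_1+e^{-cV}\le Cb_F^2+e^{-cV}. \qquad ∎$$
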